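# Fenchel problem of level sets for projective metrics: pseudolinear functions of two variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapcsák made certain pseudoconvex functions convex by changing the parameter on line segments. We ask whether convexity can be reached, after an increasing image transformation, when the parameter is the arc length of a projective metric, that is, a solution of Hilbert's fourth problem. In general it cannot: on an explicit ellipse, no continuous projective metric convexifies $x+\sqrt{x^2+y}$. For smooth functions of two variables with straight level lines and no critical points, we give an exact criterion. A smooth, strongly convex, projective Finsler metric convexifies such a function near a compact convex set iff an associated angle function of two complex variables is at uniform distance less than $\pi/6$ from the pluriharmonic functions. For these functions the problem is always locally solvable.

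**Key Words.** Fenchel problem of level sets, pseudolinear functions, Hilbert's fourth problem, Crofton formula, pluriharmonic functions.

## 1. Introduction

The Fenchel problem (Refs. 1, 2) asks when a nested family of convex sets consists of the lower level sets of a convex function. Rapcsák (Ref. 3) treats the smooth case by keeping the line segments as paths and letting a linear connection determine the speed along them. He stresses that no metric is involved. This suggests the following question.

*Let $f$ be smooth, pseudoconvex and without critical points near a compact convex set. Is there a metric in which the line segments are shortest paths and an increasing transform of $f$ is convex with respect to arc length?*

Such metrics are called projective. In the plane they depend on an arbitrary positive function of two variables, so a positive answer is plausible.

The natural test functions are those with straight level lines. In the Euclidean metric, they are convex image transformable only if the lines are parallel; see Fenchel (Ref. 1) and Reny (Ref. 4). The best known example is $x+\sqrt{x^2+y}$, which is, up to an affine change of variables, the function of Arrow and Enthoven (Ref. 5). The connections of Ref. 3 do not apply to it either, because none of its augmented Hessians is positive semidefinite. If curved paths are allowed, every smooth function without critical points is convex for some connection; see Wang and Ye (Ref. 6, Proposition 3.2). Busemann and Phadke (Ref. 7) study peakless and convex functions for a given non-Riemannian metric. We know of no published treatment of the question above.

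To a smooth function $f$ of two variables with straight level lines and no critical points, we attach a number $\delta\ge0$ depending on the domain. Section 2 shows that $\delta\le\pi/6$ is necessary, even if the metric is only continuous and is not symmetric. This gives a negative answer to the question in every dimension $n\ge2$. Section 3 shows that, near a compact convex set, $\delta<\pi/6$ is necessary and sufficient for a smooth, strongly convex Finsler solution. Thus the classical local obstruction disappears and a global one takes its place. Section 4 lists what remains open.

The form of the criterion recalls the theorem of Helson and Szegő (Ref. 8). The complex coordinates and the holomorphic integrating factor used below come from tomography; see Novikov (Ref. 9) and Bohr and Paternain (Ref. 10).

## 2. A necessary condition for continuous metrics

Throughout, $A\subseteq R^2=\mathbb C$ is an open convex set, $\mathbb D$ is the open unit disc, and smooth means $C^\infty$.

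**Definition 2.1.** A *projective metric* on $A$ is a continuous function $d:A\times A\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies $d(P,R)\le d(P,Q)+d(Q,R)$, with equality for $Q\in[P,R]$. It is *regular* if it is the distance of a Finsler metric $F(z,v)$ such that, for $v\ne0$, $F$ is smooth and the Hessian of $F^2$ in $v$ is positive definite.

The metric $d$ *convexifies* $f:A\to R$ if, for some strictly increasing $\phi$, the function $g=\phi\circ f$ satisfies

$$d(P,R)\,g(Q)\le d(Q,R)\,g(P)+d(P,Q)\,g(R),\qquad Q\in[P,R]\subset A.\tag{1}$$

These notions are invariant under projective maps. Adding (1) to the same inequality with $P$ and $R$ interchanged shows that $d(P,Q)+d(Q,P)$ also convexifies $f$. Symmetrization preserves regularity, so we assume from now on that $d$ is symmetric.

An oriented line is given by its direction $e^{i\omega}$ and by $p=\langle z,ie^{i\omega}\rangle$, where $z$ is any of its points. For functions of $(z,\omega)$, let $X$ denote the derivative in $z$ in the direction $e^{i\omega}$. A *density* is a smooth real function $m(z,\omega)$ that is $\pi$-periodic in $\omega$ and satisfies $Xm=0$.

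We use the solution of Hilbert's fourth problem in the plane (Refs. 11, 12; see also Ref. 13, Section 2).

**(C1)** For every symmetric projective metric on $A$, there is a nonnegative Borel measure $\mu$ on the lines meeting $A$ such that $d(P,Q)=\mu\{\ell:\ell\cap[P,Q]\neq\emptyset\}$.

**(C2)** The regular symmetric projective metrics are exactly those given by $\mu=m\,dp\,d\omega$ with a positive density $m$. In this case,

$$F(z,e^{i\alpha})=\int_0^\pi|\sin(\omega-\alpha)|\,m(z,\omega)\,d\omega.\tag{2}$$

The lines meeting a compact subset of $A$ have finite measure, since they meet the boundary of a polygon in $A$.

**Definition 2.2.** In this paper, $f:A\to R$ is *pseudolinear* if it is smooth, has no critical points, and each of its level sets is the intersection of $A$ with a line.

Both $f$ and $-f$ are then pseudoconvex. Write $\nabla f=\nu\,ie^{i\vartheta}$ with smooth real functions $\nu>0$ and $\vartheta$. Let $T$ and $N$ be the derivatives in the directions $e^{i\vartheta}$ and $ie^{i\vartheta}$, and put

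$$k=N\vartheta,\qquad \psi=\omega-\vartheta.$$

Then $X=\cos\psi\,T+\sin\psi\,N$. Since $T\vartheta=0$, we have $[T,N]=-kN$, and hence

$$T\nu=-k\nu,\qquad Xf=\nu\sin\psi,\qquad X\psi=-k\sin\psi.\tag{3}$$

Every line other than a level line can be oriented so that $0<\psi<\pi$ on its intersection with $A$. Along it, (3) gives

$$X\log\frac{\sin\psi}{\nu}=-\sin\psi\,N\log\nu.\tag{4}$$

For $\zeta\in\mathbb D$, let $w=z-\zeta\bar z$. The map $(z,\zeta)\mapsto(\zeta,w)$ identifies $A\times\mathbb D$ with a contractible open set $\Omega(A)\subset\mathbb C^2$. A function of $(z,\zeta)$ is holomorphic on $\Omega(A)$ iff it is annihilated by $\partial_{\bar\zeta}$ and by

$$L=\partial_{\bar z}+\zeta\,\partial_z.$$

A real function on $\Omega(A)$ is pluriharmonic iff it is the imaginary part of a holomorphic function. The similarities

$$(z,\zeta)\mapsto(se^{i\alpha}z+c,\ e^{2i\alpha}\zeta),\qquad s>0,\tag{5}$$

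are holomorphic maps, because they send $w$ to $se^{i\alpha}w+c-e^{2i\alpha}\zeta\bar c$.

Put $r=e^{i\vartheta}-\zeta e^{-i\vartheta}$ and $\tilde r=e^{i\vartheta}+\zeta e^{-i\vartheta}$. Direct calculation gives

$$2L=\tilde r\,T+ir\,N,\qquad Tr=0,\qquad Nr=ik\tilde r,\qquad 2Lr=-kr\tilde r.\tag{6}$$

**Definition 2.3.** The *angle function* of $f$ is

$$\Theta=\arg r=\vartheta+\operatorname{Arg}\big(1-\zeta e^{-2i\vartheta}\big),$$

where Arg denotes the principal value. Let

$$\delta(f,A)=\inf\Big\{\sup_{\Omega(A)}|\Theta-u|:\ u\text{ is pluriharmonic on }\Omega(A)\Big\}.$$

For a compact convex set $K\subset A$, let $\delta(f,K)$ be the infimum of $\delta(f,U)$ over the open convex sets $U$ with $K\subset U\subseteq A$.

Since $r=Tw$, the number $\Theta$ is the direction angle of the level line when it is drawn in the $w$-plane.

**Theorem 2.1.** Let $f$ be pseudolinear on $A$. If a projective metric on $A$ convexifies $f$, then $\delta(f,A)\le\pi/6$.

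We first prove two lemmas under the assumptions of the theorem. Euclidean arc length is denoted by $ds$.

**Lemma 2.1.** On each level line, the $d$-length is a constant multiple of the measure $\nu^2ds$.

**Proof.** Let $P,Q,R$ be distinct points lying in this order on $\{f=t_0\}$, and put

$$\lambda=\frac{d(P,Q)}{d(P,R)},\qquad \sigma=\frac{\int_P^Q\nu^2ds}{\int_P^R\nu^2ds}.$$

It suffices to show that $\sigma\le\lambda$, since interchanging $P$ and $R$ gives the opposite inequality.

Choose continuous curves $P(t)$ and $R(t)$ through $P$ and $R$ with $f(P(t))=f(R(t))=t$. For small $h>0$, let $Q(t,h)$ be the point of $[P(t),R(t+h)]$ where $f=t+\sigma h$. On this segment, $df=(\sin\psi/\nu)\,\nu^2ds$. By (3) and (4), the oscillation of $\log(\sin\psi/\nu)$ on the segment is $O(h)$. Therefore $Q(t,h)\to Q$ as $(t,h)\to(t_0,0)$.

Let $\varepsilon>0$. By (1) and the continuity of $d$,

$$\phi(t+\sigma h)-\phi(t)\le(\lambda+\varepsilon)\big(\phi(t+h)-\phi(t)\big)$$

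for all $t$ near $t_0$ and all small $h>0$. Integrate between two continuity points $t_1<t_2$ of $\phi$ near $t_0$, divide by $h$, and let $h\to0$. We obtain

$$\sigma\big(\phi(t_2)-\phi(t_1)\big)\le(\lambda+\varepsilon)\big(\phi(t_2)-\phi(t_1)\big).$$

Hence $\sigma\le\lambda+\varepsilon$. □

**Lemma 2.2.** There is a holomorphic function $H$ on $\Omega(A)$, without zeros, such that $\operatorname{Re}(r^3H)\ge0$.

**Proof.** The quantity

$$q=e^{i\omega}-\zeta e^{-i\omega}=r\cos\psi+i\tilde r\sin\psi$$

is constant along each oriented line. For $\chi\in C_c^\infty(A)$, define

$$\langle H(\cdot,\zeta),\chi\rangle=i\int\!\!\int_\ell\chi\,\frac{\sin^2\psi}{r^2q}\,ds\,d\mu(\ell).\tag{7}$$

Here level lines are omitted, and the other lines are oriented so that $0<\psi<\pi$. Since $|r|,|q|\ge1-|\zeta|$, formula (7) defines a locally finite complex measure on $A$ that depends holomorphically on $\zeta$.

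By (3) and (6),

$$2\sin\psi\,L\chi=-iq\,T\chi+ir\,X\chi,\qquad X\Big(\frac{\sin\psi}{r}\Big)=-\frac{kq\sin\psi}{r^2}.$$

Integration by parts along $\ell$ therefore gives

$$2i\int_\ell L\chi\,\frac{\sin^2\psi}{r^2q}\,ds=\int_\ell\frac{T\chi-k\chi}{r^2}\,\sin\psi\,ds=\int_\ell\frac{T(\nu\chi)}{r^2\nu^2}\,df.\tag{8}$$

Integrate (8) with respect to $\mu$ and apply Fubini's theorem, with $t=f$ as the outer variable. By (C1), the image of $\mu$ under intersection with $\{f=t\}$ is the $d$-length of that level line. By Lemma 2.1, it equals $c(t)\nu^2ds$. Since $r$ is constant on the level line, the inner integral is

$$c(t)\,r^{-2}\int_{\{f=t\}}T(\nu\chi)\,ds=0.$$

Thus $LH=0$ and $\partial_{\bar\zeta}H=0$ in the sense of distributions. By Weyl's lemma, $H$ is a holomorphic function on $\Omega(A)$.

Next,

$$\operatorname{Re}\frac{ir}{q}=\frac{1-|\zeta|^2}{|q|^2}\,\sin\psi>0.\tag{9}$$

Hence $\operatorname{Re}(r^3H)\ge0$. Moreover, $H(\cdot,\zeta)\not\equiv0$ for every $\zeta$, because the lines crossing a level segment have positive measure.

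Suppose that $H(z_0,\zeta)=0$. As a holomorphic function of $w$, the function $H(\cdot,\zeta)$ would take values of every argument arbitrarily near $z_0$. Since $r$ is continuous and nonzero, this contradicts $\operatorname{Re}(r^3H)\ge0$. □

**Proof of Theorem 2.1.** The function $u=\Theta-\frac13\operatorname{Arg}(r^3H)$ is a continuous branch of $-\frac13\arg H$. It is therefore pluriharmonic, and $|\Theta-u|\le\pi/6$. □

The condition has an elementary consequence.

**Corollary 2.1.** Let $f$ be pseudolinear on $A$, and consider a closed disc in $A$. Let $\vartheta_0$ be the value of $\vartheta$ at its center. Let $\vartheta_-$ and $\vartheta_+$ be the values at the points where $f$ attains its minimum and its maximum on the disc. Then

$$\Big|\vartheta_0-\frac{\vartheta_-+\vartheta_+}{2}\Big|\le2\,\delta(f,A).\tag{10}$$

In particular, the left-hand side is at most $\pi/3$ if a projective metric on $A$ convexifies $f$.

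**Proof.** By (5), we may take the unit disc. The holomorphic curve $(\zeta,w)=(-\tau^2,2\tau)$, $\tau\in\mathbb D$, lies in $\Omega(A)$, because it corresponds to $z=2\tau/(1+|\tau|^2)$. Pluriharmonic functions are harmonic in $\tau$ along this curve. So the value $\vartheta_0$ of $\Theta$ at $\tau=0$ differs from the mean of $\Theta$ on any circle $|\tau|=\text{const}<1$ by at most $2\delta(f,A)$.

Put $\beta(\alpha)=\alpha-\vartheta(e^{i\alpha})$. Then $\frac{d}{d\alpha}f(e^{i\alpha})=\nu\cos\beta$. This derivative vanishes only where a level line is tangent to the circle, that is, at the unique minimum point and the unique maximum point. Their arguments can be chosen as

$$\alpha_-=\vartheta_--\pi/2,\qquad \alpha_+=\vartheta_++\pi/2.$$

By continuity, $|\beta|<\pi/2$ on $(\alpha_-,\alpha_+)$, and $|\beta-\pi|<\pi/2$ on $(\alpha_+,\alpha_-+2\pi)$.

The radial limit of $\Theta$ is $\vartheta+\operatorname{Arg}(1+e^{2i\beta})$. It equals $\alpha$ on the first interval and $\alpha-\pi$ on the second. Its mean is therefore $(\alpha_-+\alpha_+)/2=(\vartheta_-+\vartheta_+)/2$. Dominated convergence gives (10). □

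**Example 2.1.** Let

$$f(x,y)=x+\sqrt{x^2+y},\quad y>0,\qquad K_0=\{4x^2+(y-31)^2\le960\}.$$

The function is pseudolinear, with level lines $y=f^2-2fx$, and the compact ellipse $K_0$ lies in its domain. We show that *no projective metric on the interior of $K_0$ convexifies $f$.*

The projective substitution

$$x=\frac{4x_2}{1+x_1},\qquad y=\frac{1-x_1}{1+x_1}$$

turns $K_0$ into the disc $x_1^2+x_2^2\le15/16$. It turns the level line $f=e^t$ into

$$4x_2=\sinh t+x_1\cosh t.$$

In these coordinates, $\vartheta=\arctan(\frac14\cosh t)$. The center lies on the line $t=0$, and the two tangent level lines have $\cosh t=16$. The left-hand side of (10) is

$$\arctan4-\arctan\tfrac14=\arctan\tfrac{15}{8}>\frac\pi3.$$

The strict inequality persists for a slightly smaller disc, which proves the claim.

Projective metrics restrict to plane sections. So the same function, on the product of $K_0$ with a cube, is a counterexample in every dimension $n>2$.

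The example reappears inside every smooth family of lines, parametrized by slope, that is not a pencil.

**Corollary 2.2.** Let $g$ be smooth on an open interval, and consider the lines $y=g(t)-2tx$. The following statements are equivalent:

(i) All these lines pass through one point.

(ii) Every pseudolinear function whose level lines belong to the family is convexified by a projective metric near each compact convex subset of its domain.

**Proof.** Assume (i). The common point is outside the domain, so some line through it misses the domain. Sending this line to infinity makes the level lines parallel, and the Euclidean metric then convexifies the function.

If (i) fails, then $g''(t_0)\ne0$ for some $t_0$. After a shift of $t$ and an affine change of $(x,y)$, we have $g(t)=t^2+O(t^3)$. Replacing $(x,y,t)$ by $(\varepsilon x,\varepsilon^2y,\varepsilon t)$ replaces $g$ by $\varepsilon^{-2}g(\varepsilon t)$, which tends to $t^2$ locally uniformly with all derivatives.

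By the implicit function theorem, these lines define pseudolinear functions on a fixed convex neighborhood of $K_0$, converging in $C^1$ to the function of Example 2.1. The three angles used in that example converge as well. Hence (ii) fails for small $\varepsilon$. □

## 3. Convexification by Finsler metrics

For regular metrics, the strict form of the inequality in Theorem 2.1 is a complete characterization.

**Theorem 3.1.** Let $f$ be pseudolinear on $A\subseteq R^2$, and let $K\subset A$ be compact and convex. A regular projective metric convexifies $f$ on some open convex neighborhood of $K$ iff

$$\delta(f,K)<\pi/6.$$

In this case the metric can be chosen symmetric, and the image transformation can be chosen as $\phi(t)=e^{Ct}$ with $C>0$.

Four lemmas prepare the proof. The first two produce a smooth counterpart of the function $r^3H$. The third turns it into a metric that nearly has the property in Lemma 2.1. The fourth removes the error.

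Let $\mathcal A(U)$ be the set of smooth functions on $U\times\overline{\mathbb D}$ that are holomorphic in $\zeta\in\mathbb D$. All neighborhoods of $K$ below are open, convex and relatively compact in $A$.

**Lemma 3.1.** For every smooth complex function $h$ on $A$ and every open set $U\Subset A$, there is a function $Sh\in\mathcal A(\mathbb C)$ with $L(Sh)=h$ on $U$.

**Proof.** After multiplication by a cutoff function, $h$ has compact support. We have $L=(1-|\zeta|^2)\partial_{\bar w}$, and the Jacobian of $z\mapsto w$ is $1-|\zeta|^2$. So $1/(\pi w)$ is a fundamental solution of $L$. In polar coordinates, its convolution with $h$ is

$$Sh=\frac1\pi\sum_{j\ge0}\zeta^j\int_0^{2\pi}e^{-(2j+1)i\alpha}\int_0^\infty h(z-se^{i\alpha})\,ds\,d\alpha.$$

The coefficients are Fourier coefficients of a smooth function. Together with all their $z$-derivatives, they decrease faster than any power of $j$, locally uniformly in $z$. □

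Put $\Lambda=-\frac12S(ke^{i\vartheta})-\frac\zeta2S(ke^{-i\vartheta})$. By (6),

$$\log r-\Lambda\quad\text{is holomorphic on }\Omega(U).\tag{11}$$

Thus $\delta(f,U)$ is also the uniform distance of $\operatorname{Im}\Lambda$ from the pluriharmonic functions. Unlike $\Theta$, the function $\operatorname{Im}\Lambda$ is uniformly continuous on $U\times\mathbb D$.

**Lemma 3.2.** If $\delta(f,K)<\pi/6$, then there are a neighborhood $U$ of $K$ and a function $G\in\mathcal A(U)$ such that $\operatorname{Re}G>0$ on $U\times\overline{\mathbb D}$ and $L(G/r^3)=0$ on $U\times\mathbb D$.

**Proof.** By (11), for some neighborhood $U_0$ of $K$ there is a holomorphic function $g$ on $\Omega(U_0)$ with $\sup|\operatorname{Im}(\Lambda-g)|<\pi/6$. For a neighborhood $U\Subset U_0$, let

$$\tilde g(z,\zeta)=\int g(e^{i\alpha}z+c,\,e^{2i\alpha}\zeta)\,\eta(\alpha,c)\,d\alpha\,dc,$$

where $\eta\ge0$ is smooth on $R\times\mathbb C$, has integral 1, and is supported near the origin. By (5), $\tilde g$ is holomorphic on $\Omega(U)$. If the support is small enough, the uniform continuity of $\Lambda$ gives $\sup|\operatorname{Im}(\Lambda-\tilde g)|<\pi/6$.

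A change of variables transfers every derivative in $z$ and $\arg\zeta$ to $\eta$. Since $\operatorname{Im}g$ is bounded, all such derivatives of $\operatorname{Im}\tilde g$ are bounded on $U\times\mathbb D$. Hence the Taylor coefficients of $\tilde g$ in $\zeta$ decrease rapidly with all their $z$-derivatives, and $\tilde g\in\mathcal A(U)$.

The function $G=\exp\big(3(\Lambda-\tilde g)\big)$ has the required properties. □

For a density $m$, put

$$\mathcal Mm(z)=\int_{-\pi/2}^{\pi/2}m\big(z,\vartheta(z)+\psi\big)\,|\sin\psi|\,d\psi.$$

If $m>0$, this is $F(z,e^{i\vartheta})$ by (2).

Take $G$ from Lemma 3.2 and fix a neighborhood $U_1\Subset U$ of $K$. On the circle $\zeta=e^{2i\omega}$, we have $L=e^{i\omega}X$ and $r=-2ie^{i\omega}\sin\psi$. So $X(G/\sin^3\psi)=0$ wherever $\sin\psi\ne0$. On this circle, define the smooth functions

$$a=(\operatorname{Re}G)^{1/3},\qquad \rho=\frac{\sin\psi}{a},\qquad \kappa=\frac{\operatorname{Im}G}{\operatorname{Re}G}.$$

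Then $X\rho=X\kappa=0$, by continuity also where $\sin\psi=0$. Replacing $\omega$ by $\omega+\pi$ preserves $\kappa$ and changes the sign of $\rho$.

Let $a_0(z)$ be the value of $a$ at $\psi=0$. From $X\rho=0$ and (3), we get $X\log a=-k\cos\psi$. Hence $Ta_0=-ka_0$, that is,

$$T(a_0/\nu)=0.\tag{12}$$

**Lemma 3.3.** There are constants $c_0,c_1>0$ and, for small $\varepsilon>0$, densities $m_\varepsilon\ge c_1$ on $U_1$ such that

$$\mathcal Mm_\varepsilon=c_0\,\varepsilon^{-1}a_0^2+O(\varepsilon)\quad\text{in }C^l(U_1)\text{ for every }l.$$

**Proof.** Choose an odd function $\beta_1\in C_c^\infty(-1,1)$ with $\int s|s|\beta_1(s)\,ds=\pi$. Choose a smooth even function $\beta_0$ such that

$$\beta_0(s)=|s|^{-3}\ \text{ for }|s|\ge1,\qquad \beta_0\ge1+|\beta_1|\sup|\kappa|\ \text{ on }[-1,1],$$

where the supremum is taken over $U_1$ and all $\omega$. For $|\psi|\le\pi/2$, put

$$m_\varepsilon=\varepsilon^{-3}\big[\beta_0(\rho/\varepsilon)+\kappa\,\beta_1(\rho/\varepsilon)\big],$$

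and extend it with period $\pi$ in $\omega$.

For $|\rho|\ge\varepsilon$, this function equals $|\rho|^{-3}\ge a^3$. For $|\rho|\le\varepsilon$, it is at least $\varepsilon^{-3}$. On a line with $|\rho|\le\varepsilon$, the sign of $\cos\psi$ does not change if $\varepsilon$ is small. So $m_\varepsilon$ is a density with a positive lower bound independent of $\varepsilon$.

Near $\psi=0$, say for $|\rho|\le\varepsilon_0$, use $\rho$ as a coordinate and write $a\,d\psi=J(z,\rho)\,d\rho$. Then $J$ is smooth and $J(z,0)=a_0^2$. By Taylor's formula and parity, the region $|\rho|\le\varepsilon$ contributes to $\mathcal Mm_\varepsilon$ the amount

$$\varepsilon^{-1}a_0^2\int_{-1}^1|s|\beta_0(s)\,ds+\pi\,\partial_\rho(\kappa J)(z,0)+O(\varepsilon).\tag{13}$$

The contribution $I_\varepsilon$ of the region $|\rho|\ge\varepsilon$ satisfies

$$I_\varepsilon=\operatorname{Re}\int_{|\rho|\ge\varepsilon}\frac{G}{\sin^2\psi}\,d\psi=I_{\varepsilon_0}+\int_\varepsilon^{\varepsilon_0}\frac{J(z,\rho)+J(z,-\rho)}{\rho^2}\,d\rho.$$

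The last expression shows that

$$I_\varepsilon=2\varepsilon^{-1}a_0^2+I(z)+O(\varepsilon)\tag{14}$$

with a smooth function $I$. The remainders in (13) and (14) are $O(\varepsilon)$ in every $C^l$. It remains to determine $I(z)$ for fixed $z$.

The function $G(z,e^{2i(\vartheta+\psi)})/\sin^2\psi$ is holomorphic and $\pi$-periodic for $\operatorname{Im}\psi>0$, and it tends to zero as $\operatorname{Im}\psi\to\infty$. Near zero it equals $G_0\psi^{-2}+G_1\psi^{-1}+O(1)$, where $\operatorname{Re}G_0=a_0^3$. The points where $\rho=\pm\varepsilon$ have the form

$$\psi_\pm=\pm a_0\varepsilon+c\,\varepsilon^2+O(\varepsilon^3),$$

with the same $c$ for both signs. Apply Cauchy's theorem over one period, joining $\psi_-$ to $\psi_+$ by a small arc in the upper half-plane. This gives

$$\int_{|\rho|\ge\varepsilon}\frac{G\,d\psi}{\sin^2\psi}=G_0\Big(\frac1{\psi_+}-\frac1{\psi_-}\Big)+i\pi G_1+O(\varepsilon)=\frac{2G_0}{a_0\varepsilon}+i\pi G_1+O(\varepsilon).$$

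Hence $I=-\pi\operatorname{Im}G_1$. Finally,

$$\frac{\operatorname{Im}G}{\sin^2\psi}\,d\psi=\frac{\kappa J}{\rho^2}\,d\rho.$$

The coefficient of the simple pole of this form does not depend on the coordinate, so $\operatorname{Im}G_1=\partial_\rho(\kappa J)(z,0)$. The constant terms of (13) and (14) therefore cancel. □

**Lemma 3.4.** There are a neighborhood $W\Subset U_1$ of $K$ and a constant $C$ with the following property. For every smooth real function $E$ on $U_1$, there is a density $m$ on $W$ with

$$\mathcal Mm=E\ \text{ on }W,\qquad \sup|m|\le C\|E\|_{C^4(U_1)}.$$

**Proof.** Fix a neighborhood $W\Subset U_1$ of $K$ and a function $\chi\in C_c^\infty(U_1)$ equal to 1 on $W$. Let $\Sigma=\operatorname{supp}\chi$.

(i) We need an even Schwartz function $b$ that equals 1 near zero and has all moments equal to zero. By Ref. 14 (Chapter VI, Section 3.2), there is a continuous, rapidly decreasing function $\gamma$ on $[1,\infty)$ with $\int\gamma=1$ and $\int t^j\gamma(t)\,dt=0$ for $j\ge1$. We take $b(s)=\int_1^\infty b_0(s/t)\gamma(t)\,dt$, where $b_0$ is an even cutoff function equal to 1 near zero.

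(ii) Let $V$ be smooth, real and supported in $\Sigma$. With a suitably normalized Fourier transform, the inversion formula in polar coordinates reads

$$V(z)=\int_0^\pi\!\!\int_R|\xi|\,\widehat V(i\xi e^{i\omega})\,e^{i\xi p}\,d\xi\,d\omega.$$

Since $Tp=-\sin\psi$,

$$TV=\int_{-\pi/2}^{\pi/2}\!\int_RM\sin\psi\,d\xi\,d\psi,\qquad M=-i\xi|\xi|\,\widehat V(i\xi e^{i\omega})\,e^{i\xi p}.$$

For a parameter $\lambda\ge1$, put $B=\lambda(1+\xi^2)$ and

$$m_V=\operatorname{sgn}(\rho)\int_R\big(1-b(B\rho)\big)M\,d\xi.$$

The function $\operatorname{sgn}(s)(1-b(s))$ is smooth with bounded derivatives, and $\widehat V$ is a Schwartz function. So $m_V$ is smooth. It is real and satisfies $Xm_V=0$. It is also $\pi$-periodic, because $M$ changes sign under $(\omega,\xi)\mapsto(\omega+\pi,-\xi)$. Thus $m_V$ is a density, $\sup|m_V|\le C\|V\|_{C^4}$, and

$$\mathcal Mm_V=TV-\mathcal EV,\qquad \mathcal EV=\int_R\int_{-\pi/2}^{\pi/2}b(B\rho)\,M\sin\psi\,d\psi\,d\xi.\tag{15}$$

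(iii) The operator $\mathcal E$ is small and smoothing. Suppose that $V$ is merely continuous and supported in $\Sigma$. The derivatives of order $j$ of $M\sin\psi$ in $(z,\psi)$ are bounded by $C_j(1+|\xi|)^{j+2}\|V\|_\infty$.

Split the inner integral in (15) by a cutoff function near $\psi=0$. In the part near zero, use $\rho$ as the variable and subtract from the factor multiplying $b(B\rho)$ its Taylor polynomial of degree $j-1$. The polynomial contributes nothing to the integral over $R$, since the moments of $b$ vanish. In the other part, use the rapid decrease of $b$ and its derivatives. Both parts have $C^l(U_1)$ norm at most

$$C_{j,l}\,B^{-j}(1+|\xi|)^{j+l+2}\|V\|_\infty.$$

Taking $j=l+4$ and integrating in $\xi$, we obtain

$$\|\mathcal EV\|_{C^l(U_1)}\le C_l\,\lambda^{-1}\|V\|_\infty.\tag{16}$$

(iv) For $E'\in C(\Sigma)$, let

$$\mathcal IE'(z)=\chi(z)\int_{-\infty}^0(\chi E')\big(z+se^{i\vartheta(z)}\big)\,ds.$$

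By (16), we can fix $\lambda$ so large that $\mathcal E\mathcal I$ has norm at most $1/2$ on $C(\Sigma)$. The Neumann series then solves $E'-\mathcal E\mathcal IE'=E$ on $\Sigma$.

Again by (16), the formula $E'=E+\mathcal E\mathcal IE'$ extends $E'$ smoothly to $U_1$, with $\|E'\|_{C^4}\le C\|E\|_{C^4}$. The function $V=\mathcal IE'$ is smooth, $\|V\|_{C^4}\le C\|E\|_{C^4}$, and $TV=E'$ on $W$. By (15), $\mathcal Mm_V=E$ on $W$. □

**Proof of Theorem 3.1.**

(I.) Assume that $\delta(f,K)<\pi/6$. Apply Lemma 3.4 to the remainder in Lemma 3.3, and subtract the resulting density from $m_\varepsilon$. The correction is $O(\varepsilon)$, while $m_\varepsilon\ge c_1$. For small $\varepsilon$, we therefore obtain a positive density $m$ on $W$ with

$$\mathcal Mm=c_0\,\varepsilon^{-1}a_0^2.$$

By (C2), it defines a regular symmetric projective metric. Write $F=F(z,e^{i\omega})$.

By (12), the smooth function $X\log(\nu^2/F)$ vanishes where $\sin\psi=0$. So it is $O(|\sin\psi|)$ on a neighborhood $W'\Subset W$ of $K$. Together with (3) and (4), this gives a constant $C>0$ such that, on $W'$ and for $0<\psi<\pi$,

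$$X\log\frac{Xf}{F}=X\log\frac{\sin\psi}{\nu}+X\log\frac{\nu^2}{F}\ge-C\,Xf.$$

Hence $Ce^{Cf}Xf/F$ is nondecreasing along every line on which $f$ increases. This quantity is the derivative of $e^{Cf}$ with respect to the arc length of the metric, so $e^{Cf}$ is convex along these lines. By symmetry the orientation does not matter, and on level lines $e^{Cf}$ is constant. Thus (1) holds on $W'$.

(II.) Assume that a regular projective metric convexifies $f$ near $K$. Symmetrize it, and let $m>0$ be its density. Choose a neighborhood $U$ of $K$ that is relatively compact in the domain of the metric.

Let $G=r^3H$, with $H$ given by (7). By (9),

$$\operatorname{Re}G(z,\zeta)=\int_0^\pi\frac{1-|\zeta|^2}{|e^{2i\omega}-\zeta|^2}\,|\sin\psi|^3\,m(z,\omega)\,d\omega.$$

This is the Poisson integral of a $C^2$ function. Hence $G$ extends continuously to $\overline U\times\overline{\mathbb D}$. Its real part is nonnegative there and vanishes only where $r=0$.

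By (3) and (6), $L(\nu/r)=\frac i2N\nu$. Put

$$G_*=\Big(\nu-\frac{ir}{2}\,S(N\nu)\Big)^3.$$

Then $G_*/r^3$ is holomorphic on $\Omega(U)$. Moreover, $G_*$ is continuous on $\overline U\times\overline{\mathbb D}$ and equals $\nu^3>0$ where $r=0$.

For small $\eta>0$, the function $G+\eta G_*$ has positive real part on this compact set. So its argument is bounded in absolute value by a number smaller than $\pi/2$. The pluriharmonic function $u=\Theta-\frac13\operatorname{Arg}(G+\eta G_*)$ shows that $\delta(f,U)<\pi/6$. □

**Corollary 3.1.** Every pseudolinear function of two variables is convexified by a regular projective metric near each point of its domain. Moreover, the constant $\pi/6$ in Theorem 2.1 cannot be lowered.

**Proof.** Let $U\Subset A$ be a convex neighborhood of $z_0$, and put $U_s=z_0+s(U-z_0)$ for $0<s\le1$. By (5) and (11), $\delta(f,U_s)$ is the distance of

$$\operatorname{Im}\Lambda\big(z_0+s(z-z_0),\zeta\big)$$

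from the pluriharmonic functions on $\Omega(U)$. It is therefore continuous in $s$. It tends to zero with $s$, since $\Lambda(z_0,\zeta)$ is holomorphic. Theorem 3.1 with $K=\{z_0\}$ gives the first statement.

For the second, take the function of Example 2.1 in the coordinates $(x_1,x_2)$, and let $U$ be the open disc considered there. By (10), $\delta(f,U)>\pi/6$. So $\delta(f,U_s)$ takes every value in $(0,\pi/6)$ for some $s<1$. By continuity, $\delta(f,\overline{U_s})=\delta(f,U_s)$, and Theorem 3.1 provides a metric that convexifies $f$ on $U_s$. □

## 4. Concluding remarks

For smooth functions of two variables with straight level lines and no critical points, the freedom of Hilbert's fourth problem changes the character of the Fenchel problem. In the Euclidean metric, any turning of the level lines excludes a solution. With a projective metric there is no local obstruction, but the turning is limited in the large, and $\delta$ measures this limit exactly for regular metrics. The function $x+\sqrt{x^2+y}$ shows both effects: it can be convexified near every point of $K_0$, but not on $K_0$.

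The following questions are not settled here.

(Q1) If $\delta(f,K)=\pi/6$, no regular metric convexifies $f$ near $K$. When does a merely continuous projective metric do so?

(Q2) Does the local statement of Corollary 3.1 hold for all smooth pseudoconvex functions without critical points, in every dimension?

(Q3) For a function whose level sets are hyperplanes in $R^n$, $n\ge3$, Theorem 2.1 applies to each plane section on which it is nonconstant. Which further conditions are needed for sufficiency?

## References

(1) Fenchel, W., Convex Cones, Sets and Functions, Lecture Notes, Princeton University, Princeton, New Jersey, 1951.

(2) Fenchel, W., Über konvexe Funktionen mit vorgeschriebenen Niveaumannigfaltigkeiten, Mathematische Zeitschrift, Vol. 63, pp. 496-506, 1956.

(3) Rapcsák, T., Fenchel Problem of Level Sets, Journal of Optimization Theory and Applications, Vol. 127, 2005.

(4) Reny, P.J., A Simple Proof of the Nonconcavifiability of Functions with Linear Not-All-Parallel Contour Sets, Journal of Mathematical Economics, Vol. 49, pp. 506-508, 2013.

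(5) Arrow, K.J. and Enthoven, A.C., Quasi-Concave Programming, Econometrica, Vol. 29, pp. 779-800, 1961.

(6) Wang, Y. and Ye, K., The Sparseness of G-Convex Functions, arXiv:2409.14434, 2024.

(7) Busemann, H. and Phadke, B.B., Peakless and Monotone Functions on G-Spaces, Tsukuba Journal of Mathematics, Vol. 7, pp. 105-135, 1983.

(8) Helson, H. and Szegő, G., A Problem in Prediction Theory, Annali di Matematica Pura ed Applicata, Vol. 51, pp. 107-138, 1960.

(9) Novikov, R.G., An Inversion Formula for the Attenuated X-Ray Transformation, Arkiv för Matematik, Vol. 40, pp. 145-167, 2002.

(10) Bohr, J. and Paternain, G.P., The Transport Oka-Grauert Principle for Simple Surfaces, Journal de l'École polytechnique, Mathématiques, Vol. 10, 2023.

(11) Pogorelov, A.V., Hilbert's Fourth Problem, Winston and Sons, Washington, DC, 1979.

(12) Alexander, R., Planes for Which the Lines Are the Shortest Paths between Points, Illinois Journal of Mathematics, Vol. 22, pp. 177-190, 1978.

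(13) Álvarez Paiva, J.C. and Barbosa Gomes, J., Periodic Solutions of Hilbert's Fourth Problem, arXiv:1809.02783, 2018.

(14) Stein, E.M., Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, New Jersey, 1970.
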